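# Fixation under Strong Mutualism: Exact Boundary Layers and the Advantage of Slow Turnover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two competing species with a stable coexistence point eventually lose one member to number fluctuations. Chotibut and Nelson derived formulas for the fixation probability and the mean fixation time in this "strong mutualism" regime, using a Fokker–Planck approximation and fitted plateau values. We treat the Master equation of their model rigorously, for equal carrying capacities $N\to\infty$, arbitrary reproduction rates and all interaction parameters $0<\beta_1,\beta_2<1$. We obtain the exact limiting boundary layers, uniformly over initial populations of size at most a constant times $N$. They differ at order one from the Fokker–Planck prediction. We identify the plateau values to exponential order and show that a single threshold in $\beta_1$ separates the two outcomes. At equal reproduction rates the species that is more abundant at coexistence is fixed. At unequal rates the threshold always moves in favor of the slower species, which therefore wins on an open set of parameters where it is also the scarcer one. The extinction barriers are given explicitly in both limits of widely separated reproduction rates.

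## I. Introduction

In a well-mixed culture, the size and the composition of a population fluctuate together. The stochastic competitive Lotka–Volterra model is a simple setting in which to study this coupling. If each species limits itself more than it limits its competitor, the rate equations predict permanent coexistence. A finite population nevertheless ends with one species, and one would like to know which one, and when.

Chotibut and Nelson [1] studied these questions by matched asymptotic expansions. For initial numbers $n_i=Nc_i$, their probability of fixation of species 1 and their mean fixation time are

$$
\begin{aligned}
u&\approx P+(1-P)e^{-n_2/\Phi_1(c_1)}-Pe^{-n_1/\Phi_2(c_2)},\\
\tau&\approx T_p\big(1-e^{-n_2/\Phi_1(c_1)}-e^{-n_1/\Phi_2(c_2)}\big),
\end{aligned}\tag{1}
$$

where the $\Phi_i$ solve linear differential equations. The plateau values $P$ and $T_p$ were fitted to simulations. From fits at equal reproduction rates, they inferred that the species more abundant at coexistence is fixed as $N\to\infty$.

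The plateau is difficult because the dynamics has no detailed balance and its optimal escape paths are not known in closed form. Gabel, Meerson and Redner [2] computed the escape actions of a closely related model to first order in the interspecies competition, and found that the scarcer species can outlive the other. Near neutrality, diffusion approximations show that noise can favor slow turnover and can reverse weak selection [3–5]. Between these regimes, Badali and Zilman [6] obtained fixation times numerically. Rigorous multitype results include exponential bounds for total extinction [7] and lower bounds on exit times [8]. Recent Eyring–Kramers formulas for non-Gibbsian diffusions [9] concern the prefactor that accompanies a given barrier. We know of no comparison of the two extinction barriers that holds at arbitrary competition strength and unequal reproduction rates.

In this paper we prove a corrected form of Eq. (1) and make that comparison. The main new tool is an identity for the exchange of "energy" between the two species along an optimal path. It fixes the sign of the dependence of a barrier on the reproduction rates, without requiring the path itself.

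Section II defines the model and the barriers. Section III gives the fixation probability and the mean fixation time, and Sec. IV determines which species is fixed. Section V lists what remains open. Appendices A–C analyze the barriers, and Appendices D and E contain the probabilistic estimates.

## II. The model and its extinction barriers

### A. Stochastic and mean field dynamics

Throughout, $\{i,j\}=\{1,2\}$. The reactions of Ref. [1] are $S_i\to2S_i$, $2S_i\to S_i$ and $S_i+S_j\to S_j$. With a common carrying capacity $N$, they define the Markov chain with generator

$$
\mathcal Lf(n)=\sum_i\mu_in_i\Big[f(n+\mathbf e_i)-f(n)+\frac{n_i-1+a_in_j}{N}\big(f(n-\mathbf e_i)-f(n)\big)\Big].
$$

We always assume that $\mu_i>0$ and $a_i=1-\beta_i\in(0,1)$ are fixed as $N\to\infty$. Put

$$
c=n/N,\qquad \rho_i=\mu_i/\mu_j,\qquad \Delta=1-a_1a_2,\qquad D_i=c_i+a_ic_j .
$$

The reproductive advantage of species 1 in a dilute population is $s_o=\rho_1-1$. The mean field drift $v_i=\mu_ic_i(1-D_i)$ has the stable coexistence point $c^*=(\beta_1,\beta_2)/\Delta$. The species with the larger $\beta_i$ is thus the more abundant one, whatever the value of $s_o$.

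Let $u_N(n)$ be the probability that species 2 is lost first, and $\tau_N(n)$ the mean time until one species is lost. With $n^*=\lfloor Nc^*\rfloor$, the plateau values are $P_N=u_N(n^*)$ and $T_N=\tau_N(n^*)$.

### B. Extinction barriers

We use the standard action of large deviation theory [10]. The Hamiltonian is $H=h_1+h_2$, where

$$
h_i(c,p_i)=\mu_ic_i\big[e^{p_i}-1+D_i(e^{-p_i}-1)\big]=\mu_ic_i(e^{p_i}-1)(1-D_ie^{-p_i}).\tag{2}
$$

The Lagrangian is $L=L_1+L_2\ge0$, with $L_i(c,\xi_i)=\sup_{p}[p\,\xi_i-h_i(c,p)]$. For $0<\delta<c_1^*$, define

$$
V^{\delta,T}=\inf\Big\{\int_0^TL(\gamma,\dot\gamma)\,dt:\ \gamma(0)=c^*,\ \gamma_1(T)\le\delta\Big\},
$$

the infimum being over absolutely continuous paths in the open quadrant. Waiting at $c^*$ is free, so $V^{\delta,T}$ decreases to a limit $V^\delta$ as $T\to\infty$. The barrier to the loss of species 1 is the increasing limit $V_1=\lim_{\delta\downarrow0}V^\delta$. The barrier $V_2$ is defined by exchanging the species. Rescaling time shows that one function describes both:

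$$
V_1=V(a_1,a_2,\rho_1),\qquad V_2=V(a_2,a_1,\rho_2).
$$

## III. Fixation from an arbitrary initial population

### A. Fixation probability and mean fixation time from the Master equation

For $y\ge0$, define

$$
G_i(y)=\rho_i\int_0^\infty e^{-\rho_it}\big[1+y(e^t-1)\big]^{a_i\rho_i}dt,\qquad q_i=1-\frac1{G_i},\qquad F_i(n)=q_i(c_j)^{n_i}.
$$

Here $q_i(y)$ is Kendall's extinction probability [11] for one lineage of species $i$, when species $j$ evolves logistically from density $y$. This use of Kendall's formula is familiar in population genetics [12].

**Theorem 1.** *Let $M>0$ and $0<\theta<\min(\rho_1,\rho_2)$. Uniformly over $1\le n_1,n_2\le MN$,*

$$
\begin{aligned}
u_N(n)&=P_N+(1-P_N)F_2(n)-P_NF_1(n)+O(N^{-\theta}),\\
\tau_N(n)&=T_N\big[1-F_1(n)-F_2(n)+O(N^{-\theta})\big].
\end{aligned}\tag{3}
$$

*The plateau values satisfy*

$$
P_N=\frac1{1+e^{-N(V_1-V_2)+o(N)}},\qquad T_N=e^{N\min(V_1,V_2)+o(N)}.\tag{4}
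$$

The proof is in Appendices D and E. Equation (3) includes the corner where both species have only a few individuals, which Ref. [1] excludes.

### B. Failure of the Fokker–Planck crossover

Appendix E shows that

$$
y(1-y)G_i'=\rho_i(1-a_iy)G_i-\rho_i,\qquad G_i(1)=1/\beta_i .\tag{5}
$$

The function $\Phi_j$ of Ref. [1] is the solution of

$$
y(1-y)\Phi_j'=\rho_i(1-a_iy)\Phi_j-\tfrac12\rho_i(1+a_iy)
$$

that is bounded at $y=1$. Nonzero solutions of the homogeneous equation diverge there, so $\Phi_j=G_i-\frac12$. Hence

$$
q_i=\frac{2\Phi_j-1}{2\Phi_j+1}<e^{-1/\Phi_j}.
$$

The crossover in Eq. (1) therefore overestimates early extinction, and the error persists as $N\to\infty$. For one invader, $n=(1,N)$, Theorem 1 gives $\tau_N/T_N\to\beta_1$, in agreement with the usual invasion probability [6,8]. Equation (1) gives $1-e^{-2\beta_1/(2-\beta_1)}$. At $\beta_1=0.75$ these values are $0.75$ and about $0.699$.

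## IV. Which species is fixed

### A. Dependence of the barriers on the parameters

Let $\phi(x)=x\ln x-x+1$, and set

$$
A(a,b)=\frac{\phi(a)}{1-ab},\qquad B(a,b)=\min_{y>0}\Big[\frac{\phi\big(b+(1-ab)y\big)}{1-ab}+\phi(ay)\Big].
$$

**Theorem 2.** *The function $V(a,b,\rho)$ is finite, positive and continuous on $(0,1)^2\times(0,\infty)$. Moreover:*

*(a) It is strictly decreasing in $a$ and strictly increasing in $b$.*

*(b) If $a\ge b$, it is strictly decreasing in $\rho$.*

*(c) It tends to $A(a,b)$ as $\rho\to0$ and to $B(a,b)$ as $\rho\to\infty$.*

*In particular,*

$$
B(a,b)<V(a,b,\rho)<A(a,b)\qquad\text{for } a\ge b,\tag{6}
$$

*and these are the best bounds independent of $\rho$.*

The proof occupies Appendices A–C. We derive here the identity behind part (b). Along a solution of Hamilton's equations, write

$$
z_i=e^{p_i},\qquad w_1=\mu_1c_1(z_1^{-1}-1),\qquad w_2=\mu_2c_2(1-z_2^{-1}).
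$$

Then $\partial_{c_2}h_1=a_1w_1$ and $\partial_{c_1}h_2=-a_2w_2$. Since $\dot c_1=\partial_{p_1}h_1$ and $\dot p_1=-\partial_{c_1}h_1-\partial_{c_1}h_2$, we get

$$
\dot h_1=a_1w_1\dot c_2+a_2w_2\dot c_1 .
$$

Suppose that $p_1<0<p_2$, so that $w_1,w_2>0$. By Eq. (2),

$$
\dot c_1=-z_1w_1-\frac{h_1}{1-z_1},\qquad \dot c_2=z_2w_2+\frac{h_2}{z_2-1}.
$$

Substitution gives

$$
\dot h_1=w_1w_2\,(a_1z_2-a_2z_1)+\frac{a_1w_1}{z_2-1}\,h_2-\frac{a_2w_2}{1-z_1}\,h_1 .\tag{7}
$$

If $a_1\ge a_2$, the first term is positive. On a path of nonnegative total energy, $h_1$ can then cross zero only upward. The derivative of the minimal action with respect to $\ln\mu_1$ is $-\int h_1\,dt$, so positivity of $h_1$ means that speeding up species 1 lowers its barrier.

### B. The fixation threshold

Let $S=V_1-V_2$. By Eq. (4), this is the quantity fitted as $\Delta S_0$ in Ref. [1].

**Theorem 3.** *For each $\beta_2\in(0,1)$ and $s_o>-1$, there is a unique $\beta_c(\beta_2,s_o)\in(0,1)$ such that $S$ has the sign of $\beta_1-\beta_c$. Thus $P_N\to1$ if $\beta_1>\beta_c$ and $P_N\to0$ if $\beta_1<\beta_c$, exponentially fast. Furthermore:*

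*(a) The threshold is continuous and strictly increasing in $\beta_2$, and*

$$
\operatorname{sign}(\beta_c-\beta_2)=\operatorname{sign}s_o .
$$

*(b) If $a_1=a_2=a$, then $S$ decreases strictly from $A(a,a)-B(a,a)$ to $B(a,a)-A(a,a)$ as $s_o$ runs over $(-1,\infty)$.*

*(c) As $s_o\to\infty$, $1-\beta_c$ tends to the unique root $a\in(0,a_2)$ of $B(a,a_2)=A(a_2,a)$.*

*(d) If $\beta_1\ge\beta_2$, then for every $s_o$,*

$$
B(a_2,a_1)<\lim_{N\to\infty}N^{-1}\ln T_N<A(a_2,a_1).
$$

*Proof.* By Theorem 2, $S$ is continuous, strictly decreasing in $a_1$ and strictly increasing in $a_2$. Theorem 2(a) and Eq. (6) give its signs at the ends of the interval:

- As $a_1\to0$, $V_1>B(a_1,a_1)\to1$, whereas $V_2<A(a_2,a_1)\to\phi(a_2)<1$.
- As $a_1\to1$, $V_1<A(a_1,a_2)\to0$, whereas $V_2>B(a_2,a_2)>0$.

Hence $S$ has exactly one zero in $\beta_1$. This zero depends continuously on $(\beta_2,s_o)$ and increases strictly with $\beta_2$.

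On the diagonal, $S=V(a,a,\rho_1)-V(a,a,1/\rho_1)$. Theorem 2(b,c) gives (b). It also shows that $S$ has the sign of $-s_o$ there, which completes (a).

As $s_o\to\infty$, $S\to B(a_1,a_2)-A(a_2,a_1)$. The first term is nonincreasing in $a_1$, being a limit of decreasing functions, and $A(a_2,a_1)$ is strictly increasing in $a_1$. The difference is continuous, positive for small $a_1$ and negative at $a_1=a_2$. This proves (c).

For (d), apply Eq. (6) to $V_2$, and note that $V_1\ge V(a_2,a_1,\rho_1)>B(a_2,a_1)$. ∎

By Eq. (3), the same species wins from any initial populations with $n_1,n_2\to\infty$ and $n_i=O(N)$.

At $s_o=0$, Theorem 3 proves the rule inferred in Ref. [1]. The rule does not extend to any $s_o\ne0$. For $s_o>0$ and $\beta_1$ in the nonempty interval $(\beta_2,\beta_c)$, species 1 reproduces faster and is more abundant at coexistence. It is nevertheless lost with probability tending to one.

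As an illustration, take the values $\beta_1=0.75$, $\beta_2=0.70$ simulated in Ref. [1]. Part (d) places the exponent of $T_N$ between $0.335$ and $0.367$ for all reproduction rates. Since $V_1>B(0.25,0.25)\approx0.406$, species 1 wins for every $s_o$. If instead $\beta_2=0.74$, then $B(0.25,0.26)\approx0.408$ is less than $A(0.26,0.25)\approx0.417$. Species 2 then wins when it is sufficiently slow.

## V. Conclusions

The picture of Ref. [1], a plateau joined to the absorbing axes by thin boundary layers, holds for the Master equation throughout $0<\beta_1,\beta_2<1$. The correct boundary layers are obtained by replacing $e^{-1/\Phi}$ with $(2\Phi-1)/(2\Phi+1)$. On the plateau, the advantage of slow turnover known near neutrality persists at every strength of symmetric competition in this range, and it changes the odds of fixation by a factor exponential in $N$.

We have not determined the subexponential factors in Eq. (4), which decide the outcome exactly at the threshold. We also have no closed form for $V$ at finite $\rho$. It would be interesting to know whether $\beta_c$ is monotone in $s_o$.

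## Appendix A: Optimal escape paths

In the appendices, $C$ and $\kappa$ denote positive constants that may change from line to line.

On bounded subsets of the quadrant, $L(c,(-1,0))\le C(1+|\ln c_1|)$. Moving horizontally at unit speed therefore shows that $V^{\delta,T}\le C_0$ for all $T\ge1$ and all $\delta$. The constant $C_0$ is locally uniform in the parameters.

To avoid the degeneracy on the axes, choose a smooth nondecreasing function $\chi:\mathbb R\to[\epsilon/2,2/\epsilon]$ with bounded derivative, equal to the identity on $[\epsilon,1/\epsilon]$. Replace each $c_i$ by $\chi(c_i)$ in $H$ and $L$, and mark the results with a hat. Let $U_T(c)$ be the minimal $\hat L$-action of paths in $\mathbb R^2$ with $\gamma(0)=c$ and $\gamma_1(T)\le\delta$.

The Lagrangian $\hat L$ is smooth and uniformly superlinear in $\xi$, with positive definite Hessian in $\xi$. Its first derivatives, including those in the parameters, are $O(1+|\xi|)$. For such Lagrangians, Tonelli's theory [13] gives the existence of minimizers and shows that they solve Hamilton's equations. Varying the endpoint gives

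$$
p_1(T)\le0,\qquad p_2(T)=0 .
$$

Comparison with the paths $\gamma(t)+(1-t/T)\,dc$ shows that $U_T$ is locally Lipschitz in $c$ and in any parameter $\lambda$. Wherever its derivative along a smooth curve exists, the same comparison gives

$$
dU_T=-p(0)\cdot dc-\Big(\int_0^T\partial_\lambda\hat H\,dt\Big)d\lambda\tag{A1}
$$

for every minimizer.

**Lemma 1.** *Every minimizer for $U_T(c)$ has $p_1\le0\le p_2$. If $T\ge1$ and $\epsilon<\min\{\delta,c_2^*,(e+C_0)^{-1}\}$, then $U_T(c^*)=V^{\delta,T}$. This value is attained by a path in*

$$
[\delta,c_1^*]\times[c_2^*,\,e+V^{\delta,T}]
$$

*with $p_1<0<p_2$ on $[0,T)$. Its energy $E=h_1+h_2$ satisfies $0<E\le C$, uniformly in $\delta$ and $T$ and locally uniformly in the parameters.*

*Proof.* With coefficients evaluated at the cut-off point, the momenta obey

$$
\dot p_1=-\chi'(\gamma_1)\,(\partial_{c_1}h_1-a_2w_2),\qquad \dot p_2=-\chi'(\gamma_2)\,(\partial_{c_2}h_2+a_1w_1).
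$$

Along the path, $\partial_{c_i}h_i$ is a bounded multiple of $p_i$, while $w_1$ and $w_2$ are positive multiples of $-p_1$ and $p_2$. In reversed time, $(-p_1,p_2)$ thus solves a linear system with nonnegative off-diagonal coefficients and nonnegative initial data. It remains nonnegative.

Now start at $c^*$, so that $U_T(c^*)\le C_0$. Stop a minimizer when $\gamma_1$ first equals $\delta$, and insert the unused time at the start as a wait at $c^*$. The result is a minimizer with $\gamma_1\ge\delta$.

The signs of the momenta give $\dot\gamma_1\le\hat v_1$ and $\dot\gamma_2\ge\hat v_2$. Each $\hat v_i$ is nonincreasing in $c_j$, and $\hat v(c^*)=0$. Kamke's comparison principle [14], applied in the variables $(-c_1,c_2)$, yields $\gamma_1\le c_1^*$ and $\gamma_2\ge c_2^*$. Where $\gamma_2\ge e$, Eq. (2) gives $\hat H(\gamma,(0,1))\le0$, so $\hat L\ge\dot\gamma_2$. Hence $\gamma_2\le e+U_T(c^*)$.

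The minimizer therefore avoids the cutoff, and $U_T(c^*)$ is the same for all admissible $\epsilon$. Any path in the open quadrant avoids a sufficiently small cutoff, so $U_T(c^*)=V^{\delta,T}$.

If $p_1(T)=0$, then $p\equiv0$ and $\gamma\equiv c^*$, which is impossible. So $p_1(T)<0$. The off-diagonal coefficients above are now strictly positive, which gives the strict signs on $[0,T)$.

At time zero,

$$
h_i=2\mu_ic_i^*(\cosh p_i-1)>0,\tag{A2}
$$

so $E>0$. Along the path, $L=\sum_i\mu_ic_i[\phi(z_i)+D_i\phi(1/z_i)]$. The inequality $z-1\le\phi(z)+e-2$ gives $E\le L+C$. Averaging over $[0,T]$ bounds $E$. ∎

Extending these minimizers horizontally shows that, for small $\delta$ and locally uniformly in the parameters,

$$
0\le V_1-V^\delta\le C\delta|\ln\delta| .\tag{A3}
$$

Define $m(c)=\max\{c_1^*-c_1,\ c_2-c_2^*,\ 0\}$. Since $D_i(c^*)=1$,

$$
1-D_1\ge\beta_1m\ \text{ if } m=c_1^*-c_1,\qquad D_2-1\ge\beta_2m\ \text{ if } m=c_2-c_2^*.\tag{A4}
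$$

**Lemma 2.** *For each compact set of parameters there is $\kappa>0$ with the following property. If $T\ge1$ and $\delta\le c_1^*/4$, the minimizers of Lemma 1 satisfy*

$$
\int_0^T\gamma_2w_1\,dt\ge\kappa,\qquad\int_0^T\gamma_1w_2\,dt\ge\kappa .
$$

*If $a_1\ge a_2$, they also satisfy $\int_0^Th_1\,dt\ge\kappa$.*

*Proof.* The first two integrands are nonnegative. Let $a_1\ge a_2$. By Eq. (A2), $h_1(0)>0$. At a first zero of $h_1$ in $(0,T)$ we would have $h_2=E>0$, and Eq. (7) would give $\dot h_1>0$. This is impossible, so the third integrand is nonnegative too.

Let $t_0$ be the first time at which $m(\gamma)=c_1^*/2$. By Eq. (A4), at that time either $\dot\gamma_1\le0$ and $v_1\ge\kappa$, or $\dot\gamma_2\ge0$ and $v_2\le-\kappa$. Hence $|p(t_0)|$ is bounded below. It is bounded above because $E$ is bounded and $H$ is coercive in $p$.

Thus $(\gamma(t_0),p(t_0))$ lies in a fixed compact set, away from the axes and from $p=0$. There is a uniform $s>0$ such that the Hamiltonian flow from these points exists for time $s$ and keeps $\gamma_1>c_1^*/4$. In particular, $t_0+s<T$.

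Suppose that one of the three integrals tends to zero along a sequence of minimizers. Along a subsequence, the parameters converge and the pieces on $[t_0,t_0+s]$ converge to a solution on $[0,s]$. The limit has $E\ge0$ and $p_1\le0\le p_2$, and the relevant integrand vanishes identically on it. Also $p\neq0$ throughout, since $\{p=0\}$ is invariant.

If $p_2$ vanished at an interior time, then $0=\dot p_2=-a_1w_1$ there, forcing $p=0$. The same argument applies to $p_1$. So $w_1,w_2>0$ on $(0,s)$, which rules out the first two cases. In the third case, $h_1\equiv0$ and $h_2=E\ge0$ contradict Eq. (7). ∎

*Proof of Theorem 2(a,b).* We have

$$
\partial_{a_1}c^*=\frac{c_2^*}{\Delta}(-1,a_2),\qquad \partial_{a_2}c^*=\frac{c_1^*}{\Delta}(a_1,-1).
$$

Vary one parameter over a compact interval. Equation (A1) and the two lemmas give, almost everywhere,

$$
\begin{aligned}
\partial_{a_1}V^{\delta,T}&=-p(0)\cdot\partial_{a_1}c^*-\int\gamma_2w_1\,dt\le-\kappa,\\
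\partial_{a_2}V^{\delta,T}&=-p(0)\cdot\partial_{a_2}c^*+\int\gamma_1w_2\,dt\ge\kappa,\\
\mu_1\partial_{\mu_1}V^{\delta,T}&=-\int h_1\,dt\le-\kappa\qquad\text{if } a_1\ge a_2 .
\end{aligned}
$$

Integrate these inequalities, then let $T\to\infty$ and $\delta\to0$. Strict monotonicity survives because $\kappa$ is independent of $T$ and $\delta$. ∎

## Appendix B: A smooth barrier function

The next lemma follows the usual practice of smoothing a strict subsolution of a Hamilton–Jacobi equation, as in the PDE approach to exit problems [15]. The signs in Lemma 1 let us extend the subsolution to the axis $c_2=0$.

**Lemma 3.** *Let $0<\delta<c_1^*$, $\eta>0$, $M\ge e+C_0$ and $Q=[\delta/2,M]\times[0,M]$. There are a smooth function $W$ and $\kappa>0$ such that $W(c^*)<\eta$ and, on $Q$,*

$$
W\ge V^\delta-\eta\ \text{ where } c_1\le\delta,\qquad H(c,\nabla W)\le-\kappa\ \text{ where } W\ge\eta .
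$$

*Proof.* Take $\epsilon<\min\{\delta/4,c_2^*,(M+1)^{-1}\}$ and put $U=\inf_{T>0}U_T$. Then $U(c^*)=V^\delta$, and $U=0$ for $c_1\le\delta$. By Eq. (A1) and Lemma 1, $U$ is nondecreasing in $c_1$ and nonincreasing in $c_2$. Concatenating paths shows that $U$ is Lipschitz and that

$$
U(c)\le U(c+t\xi)+t\hat L(c,\xi)+o(t)\qquad(t\downarrow0).\tag{B1}
$$

Set $\Pi c=(\min(c_1,c_1^*),\max(c_2,c_2^*))$ and $W_0=V^\delta-U\circ\Pi$. Then $0\le W_0\le Cm$. We claim that $p=\nabla W_0$ satisfies $H(c,p)\le0$ almost everywhere near $Q$. There are four regions.

- If $c_1<c_1^*$ and $c_2>c_2^*$, Eq. (B1) gives $p\cdot\xi\le L(c,\xi)$ for all $\xi$, which is the claim.
- If $c_1>c_1^*$ and $c_2<c_2^*$, then $p=0$.
- If $c_1<c_1^*$ and $c_2<c_2^*$, then $p_1\le0=p_2$ and $v_2(\Pi c)\ge0$. Apply Eq. (B1) at $\Pi c$ with velocity $(\xi_1,v_2(\Pi c))$, for which $L_2=0$. Monotonicity of $U$ gives $p_1\xi_1\le L_1(\Pi c,\xi_1)$, so $h_1(\Pi c,p_1)\le0$. Since $\partial_{c_2}h_1=a_1w_1\ge0$, also $h_1(c,p_1)\le0$.
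- If $c_1>c_1^*$ and $c_2>c_2^*$, argue in the same way with velocity $(v_1(\Pi c),\xi_2)$, using $v_1(\Pi c)\le0$ and $\partial_{c_1}h_2=-a_2w_2\le0$.

Choose $r>0$ so that $W_0+m<\eta/2$ where $m\le3r$. By Eqs. (2) and (A4), a small $\lambda\in(0,1)$ gives $H(c,\lambda\nabla m)\le-\kappa$ almost everywhere on $\{m\ge r\}$ near $Q$.

Choose $\alpha\in(0,1)$ with $\alpha V^\delta<\eta/2$. By convexity of $H$ in $p$, the function $(1-\alpha)W_0+\alpha\lambda m$ satisfies $H\le-\alpha\kappa$ on the same set. Let $W$ be its mollification at a small scale. Jensen's inequality and continuity of $H$ give $H(c,\nabla W)\le-\alpha\kappa/2$ on $Q\cap\{m\ge2r\}$. On the rest of $Q$ we have $W<\eta$. The lower bound follows from $W_0=V^\delta$ for $c_1\le\delta$. ∎

*Proof of continuity in Theorem 2.* Each $V^\delta$ is an infimum of continuous functions of the parameters. By Eq. (A3), $V_1$ is therefore upper semicontinuous.

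For nearby parameters, the function $W$ of Lemma 3 is still below $\eta$ at the coexistence point, and still satisfies $H(c,\nabla W)\le0$ on $Q\cap\{W\ge\eta\}$. The minimizers for those parameters lie in $Q$. After their last visit to $\{W\le\eta\}$ they satisfy $L\ge\nabla W\cdot\dot\gamma$, so their action is at least $V^\delta-2\eta$. This proves lower semicontinuity of $V^\delta$, and hence of $V_1=\sup_\delta V^\delta$. ∎

## Appendix C: Widely separated reproduction rates

We prove Theorem 2(c). Formal WKB calculations with separated time scales appear in Ref. [16].

Let species $i$ be slow and species $j$ fast, with $\mu_i=1$ and $\mu_j=\nu\to\infty$. Define

$$
\bar D_i=a_i+\Delta c_i=D_i-a_i(D_j-1),\qquad Z(c)=\frac{\phi(\bar D_i)}{\Delta}+\phi(D_j),\qquad Z_0=\min_{y>0}Z(0,y).
$$

Then $Z(c^*)=0$. If $i=1$, then $Z_0=A(a_1,a_2)$. If $i=2$, then $Z_0=B(a_1,a_2)$. In the latter case the minimizer $y_0$ lies in $(c_2^*,1/a_1)$, because the increasing derivative $\ln(a_2+\Delta y)+a_1\ln(a_1y)$ changes sign there.

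*Upper bound.* We use two consequences of Eq. (2). First, $L_k(c,\xi)=\xi\ln D_k$ when $\xi=-v_k(c)$. Second, on the line $D_j=1$ we have $h_j\ge\nu c_jp_j^2$, so $L_j\le\xi_j^2/(4\nu c_j)$.

Follow the line $D_j=1$ from $c^*$ to $(0,1)$ if $i=1$, and to $(1-a_1y_0,y_0)$ if $i=2$. Use $\dot c_i=-v_i$, except on short end pieces, which are crossed at unit speed. The duration is finite and independent of $\nu$. For any $\eta>0$, the end pieces can be chosen so that the action is at most $\phi(\bar D_i)/\Delta+\eta+O(1/\nu)$, with $\bar D_i$ evaluated at the endpoint.

If $i=2$, continue horizontally to the axis with $\dot c_1=-v_1$, crossing short end pieces at speed $\nu$. Species 1 contributes at most $\phi(a_1y_0)+\eta$. This stage lasts a time $O(1/\nu)$, so species 2 contributes $O(1/\nu)$. In both cases, $\limsup_{\nu\to\infty}V_1\le Z_0$.

*Lower bound.* Fix $\delta$ and $\eta\in(0,1)$. For large $\nu$ and then large $T$, Lemma 1 and the upper bound confine the minimizers to the fixed rectangle $[\delta,c_1^*]\times[c_2^*,e+Z_0+1]$.

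On this rectangle put $x=\ln D_j$, $\ell=\ln\bar D_i$ and $p=(1-\eta)\nabla Z$. Then $p_j=(1-\eta)x$, $p_i=(1-\eta)(\ell+a_jx)$ and $D_i=e^\ell+O(|x|)$. With constants independent of $\nu$,

$$
\begin{aligned}
h_j&=\nu c_j(e^{(1-\eta)x}-1)(1-e^{\eta x})\le-\kappa\nu x^2,\\
h_i&=c_i\big(e^{(1-\eta)\ell}-1+O(|x|)\big)\big(1-e^{\eta\ell}+O(|x|)\big)\le-\kappa\ell^2+C|\ell x|+Cx^2\le C'x^2 .
\end{aligned}
$$

So $H(c,p)\le0$ for large $\nu$, and $L\ge(1-\eta)\nabla Z\cdot\dot\gamma$ along the minimizers. Hence $V_1\ge(1-\eta)\min_yZ(\delta,y)$, with $y$ ranging over $[c_2^*,e+Z_0+1]$. Letting $\nu\to\infty$ and then $\delta,\eta\to0$ proves (c).

Equation (6) now follows from (b) and (c). The two terms defining $B$ cannot vanish together, so $B>0$. Finally, $V(a,b,\rho)\ge V(a,\min(a,b),\rho)>0$. This completes the proof of Theorem 2. ∎

## Appendix D: The plateau values

We use Kurtz's law of large numbers [17] in the following form. Suppose the jump rates are $N$ times locally Lipschitz functions of $(t,n/N)$, up to locally bounded corrections. Then $n/N$ converges in probability to the solution of the rate equations, uniformly on bounded time intervals and for bounded initial densities.

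For $0<\eta<\frac14\min_ic_i^*$, let $K_\eta=\{n:|n-n^*|_1\le\eta N\}$. Let $\sigma_\eta$ be the first time the chain is in $K_\eta$ or on an axis. Let $\sigma_*$ be the first time it is at $n^*$ or on an axis.

**Lemma 4.** *For each $M$, uniformly over $1\le n_1,n_2\le MN$,*

$$
\mathbb E_n\sigma_\eta\le C_{\eta,M}\ln N,\qquad \mathbb E_n\sigma_*\le e^{o(N)} .
$$

*Proof.* We use a discrete version of Volterra's Lyapunov function,

$$
\Lambda(n)=\sum_i\frac{a_j}{\mu_i}\big[c_i-c_i^*\psi(n_i)\big],\qquad\psi(k)=\sum_{1\le l<k}\frac1l .
$$

It satisfies $\Lambda\ge-C\ln N$ everywhere, and $\Lambda\le CM$ initially. Off the axes,

$$
\mathcal Lc_i=\mu_ic_i(1-D_i+1/N),\qquad\mathcal L\psi(n_i)\ge\mu_i(1-D_i)-2\mu_ic_j/n_i .
$$

With $x=c-c^*$, the sum $\sum_ia_jx_i(1-D_i)$ equals $-(a_2x_1^2+2a_1a_2x_1x_2+a_1x_2^2)$. This form is negative definite, so

$$
\mathcal L\Lambda\le-\kappa|x|^2+C\big(|c|/N+c_2/n_1+c_1/n_2\big).
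$$

For large $N$ it follows that $\mathcal L\Lambda\le-\kappa_\eta+C_\eta\mathbf 1_{\mathcal B}$ outside $K_\eta$. Here $\mathcal B$ consists of the states with $|c|\le R$ for which some $i$ has $n_i\le k_0$ and $c_j\ge\epsilon$. The constants $R,k_0,\epsilon$ depend on $\eta$ but not on $N$.

From a state in $\mathcal B$, the law of large numbers keeps $c_j$ above a positive constant for one unit of time, with probability tending to one. During that time each individual of species $i$ has a death rate bounded below and birth rate $\mu_i$. With probability bounded below, all of the at most $k_0$ individuals die within that time without reproducing. By the strong Markov property, the expected time spent in $\mathcal B$ before absorption is bounded. Dynkin's formula for $\Lambda$ now gives the first estimate.

In $K_\eta$, all four jump probabilities are bounded below independently of $\eta$. A shortest lattice path between $n^*$ and any point of $K_\eta$ is therefore followed, in either direction, with probability at least

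$$
e^{-C_1\eta N},\tag{D1}
$$

where $C_1$ does not depend on $\eta$.

From $K_\eta$, run the chain for $\lceil\eta N\rceil$ jumps, and then until it is again in $K_\eta$ or on an axis. Such a trial has mean duration $O(\ln N)$ and visits $n^*$ with probability at least (D1). Hence $\mathbb E_n\sigma_*\le C_{\eta,M}e^{C_1\eta N}\ln N$. Since $\eta$ is arbitrary, the second estimate follows. ∎

To control large populations, put $g(n)=\sum_ie^{n_i-3N}$. We have

$$
\mathcal Le^{n_i}=\mu_in_ie^{n_i}(e-1)\Big[1-\frac{n_i-1+a_in_j}{eN}\Big],
$$

which is negative for $n_i\ge3N$ and $N\ge4$. Therefore

$$
\mathcal Lg\le CN .\tag{D2}
$$

*Proof of Eq. (4).* An excursion starts at $n^*$ and ends at the next return to $n^*$ or on an axis. Let $\ell_N$ be its mean duration, and $\pi_i$ the probability that it ends with the loss of species $i$. By Lemma 4, $\kappa/N\le\ell_N\le e^{o(N)}$. Renewal at $n^*$ gives

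$$
P_N=\frac{\pi_2}{\pi_1+\pi_2},\qquad T_N=\frac{\ell_N}{\pi_1+\pi_2}.
$$

By symmetry it suffices to prove that $N^{-1}\ln\pi_1\to-V_1$.

For the upper bound, take $W$ from Lemma 3 with $M=C_0+3$. On $Q$, Taylor's formula gives

$$
\mathcal Le^{NW(c)}=e^{NW(c)}\big[NH(c,\nabla W)+O(1)\big]\le CNe^{\eta N}.
$$

Stop the excursion early if $c_1\le\delta$ or $\max_ic_i>M$. In either event, $f=e^{NW}+g$ is at least $e^{N(V^\delta-\eta)}$. Every excursion that loses species 1 is stopped in this way. Dynkin's formula and Eq. (D2) yield

$$
\pi_1e^{N(V^\delta-\eta)}\le f(n^*)+CNe^{\eta N}\ell_N\le e^{\eta N+o(N)}.
$$

Letting $\eta,\delta\to0$ gives $\limsup N^{-1}\ln\pi_1\le-V_1$.

For the lower bound, take a minimizer $(\gamma,p)$ from Lemma 1, with $\delta$ small. On $[0,T]$, multiply the birth and death rates of species $i$ by $e^{p_i(t)}$ and $e^{-p_i(t)}$, respectively. Under the new law, $n/N\to\gamma$ by the law of large numbers. On the tube $\sup_t|n/N-\gamma|<\epsilon$, the log-likelihood ratio of the new law to the original one is

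$$
\big[p\cdot n\big]_0^T-\int_0^T\dot p\cdot n\,dt-N\int_0^TH(n/N,p)\,dt+O(1)=N\big[V^{\delta,T}+O(\epsilon)\big]+O(1).
$$

Under the original law, the tube therefore has probability at least $e^{-N(V^{\delta,T}+C\epsilon)}$ for large $N$.

For small $\epsilon$ the tube avoids the axes. It ends with $n_1=k\le2\delta N$ and $c_2\in[c_2^*/2,C_0+3]$. The next $k$ jumps are all deaths of species 1 with probability at least

$$
k!\,(\kappa/N)^k\ge e^{-CN\delta|\ln\delta|},
$$

where the constants are independent of $\delta$ and $T$. On the combined event, some excursion begun by time $T$ loses species 1. The expected number of excursions begun by then is at most $1+CNT$, so the event has probability at most $(1+CNT)\pi_1$. Taking successively $N\to\infty$, $\epsilon\to0$, $T\to\infty$ and $\delta\to0$ gives $\liminf N^{-1}\ln\pi_1\ge-V_1$. ∎

Now fix $\eta$ with $C_1\eta<\min(V_1,V_2)$. An excursion may begin with a shortest path to any given point of $K_\eta$. By (D1),

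$$
\max_{n\in K_\eta}\mathbb P_n(\text{an axis is reached before } n^*)\le e^{C_1\eta N}(\pi_1+\pi_2)\le e^{-\kappa N}.\tag{D3}
$$

## Appendix E: The boundary layers

We show that $F_1$ is nearly harmonic. Drop the index 1 from $a,\rho,G,q$.

The integrand $J(t,y)=e^{-\rho t}[1+y(e^t-1)]^{a\rho}$ satisfies

$$
y(1-y)\partial_yJ=\partial_tJ+\rho(1-ay)J .
$$

Integrating in $t$ gives Eq. (5). In terms of $q$, that equation reads

$$
\mu_2y(1-y)q'+\mu_1(q-1)(q-ay)=0 .
$$

Thus, for $k\ge1$, the functions $f_k=q^k$ obey

$$
\mu_1k\big[f_{k+1}-f_k+ay(f_{k-1}-f_k)\big]+\mu_2y(1-y)f_k'=0 .\tag{E1}
$$

Let $y$ range over a bounded subset of $(0,\infty)$. Put $X=y(e^t-1)$ and $\theta'=\max(\theta,a\rho)<\rho$. Since $\theta<1$, for $l=1,2$,

$$
y^l|G^{(l)}(y)|\le C\int_0^\infty e^{-\rho t}X(1+X)^{a\rho-1}dt\le C\int_0^\infty e^{-\rho t}(X^\theta+X^{\theta'})\,dt\le Cy^\theta .
$$

Also $G\ge1$ and $G(0)=1$. Hence $|q^{(l)}|\le Cy^{\theta-l}$ for $l=0,1,2$, and $q\le\bar q<1$ on the bounded set. Powers of $\bar q$ absorb powers of $k$, so

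$$
|f_k^{(l)}(y)|\le Ck^{-2}y^{\theta-l}\qquad(k\ge1,\ l=0,1,2).
$$

For $y=n_2/N$ it follows that

$$
n_2\big[f_k(y\pm1/N)-f_k(y)\big]=\pm yf_k'(y)+O(N^{-\theta}).\tag{E2}
$$

If $n_2\ge2$, this is Taylor's formula, with remainder $O(n_2^{\theta-1}N^{-\theta})$. If $n_2=1$, each term is itself $O(N^{-\theta})$.

Insert Eq. (E2) into $\mathcal LF_1$ with $k=n_1$, and subtract Eq. (E1). Apart from $O(N^{-\theta})$, what remains is

$$
\frac{\mu_1k(k-1)}N(f_{k-1}-f_k)-\frac{\mu_2(a_2k-1)}N\,yf_k'=O(1/N).
$$

We conclude that

$$
|\mathcal LF_1(n)|\le CN^{-\theta}\qquad\text{for } 1\le n_1,n_2\le(M+4)N .\tag{E3}
$$

*Proof of Eq. (3).* Take $\eta$ as in Eq. (D3). Stop the chain at $\sigma_\eta$, or earlier if it leaves $[0,(M+4)N]^2$. By Eq. (D2) and Lemma 4, the latter has probability at most $e^{-(M+1)N}[g(n)+CN\ln N]$, which is exponentially small.

The function $F_1$ takes values in $[0,1]$. It equals 1 on the axis $n_1=0$, equals 0 on the axis $n_2=0$, and is exponentially small on $K_\eta$.

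Let $r_i(n)$ be the probability that species $i$ is extinct at time $\sigma_*$. Dynkin's formula, Eq. (E3), Lemma 4 and Eq. (D3) give

$$
r_1(n)=F_1(n)+O(N^{-\theta}\ln N).
$$

The same holds for $r_2$ and $F_2$. The logarithm is removed by starting with a slightly larger admissible $\theta$.

Finally, the strong Markov property at $\sigma_*$ gives the exact relations

$$
u_N=r_2+(1-r_1-r_2)P_N,\qquad\tau_N=\mathbb E_n\sigma_*+(1-r_1-r_2)T_N .
$$

By Lemma 4, Eq. (4) and the positivity of the barriers, $\mathbb E_n\sigma_*/T_N$ is exponentially small. This proves Eq. (3) and completes the proof of Theorem 1. ∎
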